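# Service Scheduling for Random Requests with Quadratic Waiting Costs and a Multi-Slot Deadline

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a slotted service facility with i.i.d., bounded, non-constant demands. Every request must be completed within $L+1$ slots. A slot costs the square of the service offered in it, and a request pays $dx^2$, with $d>0$, whenever it carries an amount $x$ into the next slot. Burra, Singh and Kuri found the optimal policy for $L=1$ and Bernoulli arrivals. We treat every $L$.

We show that an optimal policy cuts each request down to a Gittins-type index of the policy's own service process. This fixed-point property determines the policy uniquely, and finite-stage policies converge to it geometrically. For $L=1$ we recover the known formula.

We then determine the optimal cost as $L\to\infty$ and $d\to0$ at arbitrary relative rates. Its excess over the squared mean demand is asymptotic to a Dirichlet eigenvalue plus $\frac{\sigma^2}{2p}\,d\log\frac1d$, where $p$ is the arrival probability and $\sigma^2$ is the variance of the demand per slot. In this limit an explicit policy attains the optimal excess up to any prescribed factor larger than one.

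**Keywords:** Service scheduling, Quadratic waiting cost, Deadlines, Index policy

## 1. Introduction

A charging station whose bill is convex in its load saves money by postponing work. Its customers dislike waiting, and each must leave by a deadline. Burra, Singh and Kuri [1] model this conflict with a quadratic service cost and a quadratic waiting cost for each request. Their main result [1, Theorem 3.1] gives the optimal policy when requests of equal size arrive as a Bernoulli process and stay for at most two slots.

With two slots, at most one request is ever carried forward, so the scheduler chooses a single number. With a longer deadline it must also decide how to divide the backlog among the waiting requests. Service once given cannot be taken back, so the backlog cannot be redistributed freely. This paper studies the resulting constrained problem for an arbitrary common deadline and an arbitrary bounded demand distribution.

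### 1.1 Related work

The closest work is [1], which also gives an algorithm for finitely many request sizes. Its authors treat linear waiting costs in [2] and fixed waiting costs in [3]. All three papers study two-slot deadlines. In [4], the authors consider deadline scheduling with convex energy costs in the worst case. In [5], the authors show that serving each job at a constant rate minimizes the variance of the total rate among distributed policies. Neither [4] nor [5] charges a job for waiting before its deadline.

A second line of work controls the total backlog of a queue. In [6], the authors show that an average delay $D$ forces an excess transmit power of order at least $D^{-2}$. Brownian drift control is solved in [7], and a tradeoff for controlled arrivals is studied in [8]. In [9], the authors find the best Markovian pursuit of a Wiener process inside a band by minimizing Fisher information. Our cost formula reduces to their constant when waiting costs are negligible, and we claim no novelty for that endpoint. Our waiting cost is not a function of the total backlog, and this is the source of the logarithmic term.

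We borrow several techniques. The index has the form introduced by Gittins [10]. The reduction of a monotone control problem to stopping problems follows [11, 12]. Lemma 3.2 uses the hole-filling argument of elliptic regularity theory. The link between quadratic drift control and principal eigenvalues is classical [13]. We use Fisher information as in [9] and drift bounds in the style of Kingman [14].

### 1.2 Our Contribution

Throughout, demands are i.i.d., bounded and non-constant, the deadline is common to all requests, and $d>0$.

1. For every deadline, we characterize an optimal policy as the unique solution of an index rule, with an explicit convergence rate for finite-stage policies. This contains [1, Theorem 3.1].
2. For long deadlines and small $d$, we find the optimal excess cost with its exact leading constants, uniformly in the relation between the two parameters.
3. In the same range, we give an explicit policy that comes arbitrarily close to this excess in ratio.

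**Table 1: Summary of results**

| Setting | Result |
|---|---|
| Every $L\ge1$ and $d>0$ | Exact policy, characterized as a fixed point (Theorem 3.1) |
| $L=1$, request sizes in a stated range | Closed form (Corollary 3.1) |
| Large $L$, small $d$ | Sharp cost and explicit near-optimal policy (Theorem 4.1) |

## 2. System Model

### 2.1 Service request model

Request $k$ arrives in slot $k\ge1$ with demand $w_k$, where $w_k=0$ means that nobody arrives. The $w_k$ are i.i.d. and nonnegative, with essential supremum $\psi<\infty$, mean $\mu$ and variance $\sigma^2>0$. Let $p=\mathbb P(w_1>0)$. We write $\mathbb E_k$ for expectation given $w_1,\dots,w_k$.

Request $i$ may be served in slots $i,\dots,i+L$. Let $x_{i,k}$ be its remainder after slot $k$. A *schedule* chooses $x_{i,k}$ as a function of $w_1,\dots,w_k$, subject to

$$w_i=x_{i,i-1}\ge x_{i,i}\ge\dots\ge x_{i,i+L}=0.\tag{1}$$

The system may start with remainders $x_{i,0}\in[0,\psi]$ for $1-L\le i\le0$. The model of [1, Theorem 3.1] is the case $L=1$, $w_k\in\{0,\psi\}$.

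### 2.2 Cost model

Request $i$ receives $v_{i,k}=x_{i,k-1}-x_{i,k}$ in slot $k$. With sums over $k-L\le i\le k$, put

$$s_k=\sum_i v_{i,k},\qquad q_k=\sum_i x_{i,k},\qquad W_k=\sum_i x_{i,k}^2.$$

The backlog satisfies $q_k=q_{k-1}+w_k-s_k$. Slot $k$ has *service cost* $s_k^2$ and *waiting cost* $dW_k$.

### 2.3 Performance Criteria

We minimize

$$J=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E[s_k^2+dW_k].\tag{2}$$

Let $J^*=J^*(L,d)$ be the infimum over all schedules. The initial remainders affect only $L$ slots, so they do not change $J^*$.

Given a schedule, fix a free ultrafilter on the horizons $T$ along which the averages in (2) tend to $J$. For a uniformly bounded sequence $Z_k$, let $\langle Z\rangle$ be the limit of $\frac1T\sum_{k\le T}\mathbb EZ_k$ along it. This average is linear and monotone, and $\langle Z_k-Z_{k-1}\rangle=0$. In particular $\langle s\rangle=\mu$, so the *excess cost* is

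$$J-\mu^2=e+d\langle W\rangle,\qquad e:=\langle(s-\mu)^2\rangle.$$

## 3. Optimal Scheduling

The state in slot $k$ is $(x_{i,k-1})_{k-L\le i\le k}\in[0,\psi]^{L+1}$, and the action is $(x_{i,k})_{k-L<i\le k}$.

In the *$N$-stage problem*, nobody arrives after slot $N$ and we minimize the expected total cost. By backward induction, its cost-to-go functions are continuous and convex. The cost of a slot is strictly convex in the action, and the feasible actions form a box that varies continuously with the state. Hence the optimal action in slot 1 is unique and is a continuous function $\pi_N$ of the state. In slot $k\le N$ the optimal action is given by $\pi_{N-k+1}$.

### 3.1 Optimal Policy

Given a schedule, define for $\max(i,1)\le k<i+L$ the index

$$\gamma_{i,k}=\operatorname*{ess\,sup}_{k<\tau\le i+L}\frac{(\mathbb E_k[s_k-s_\tau])^+}{d\,\mathbb E_k[\tau-k]},\tag{3}$$

where $\tau$ ranges over stopping times. Request $i$ *obeys the index rule* if, almost surely for all these $k$,

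$$x_{i,k}=\min\{x_{i,k-1},\gamma_{i,k}\}.\tag{4}$$

We need two properties of this rule.

**Lemma 3.1.** *Request $i$ obeys the index rule if and only if every feasible way $\tilde x_{i,\cdot}$ of serving it satisfies*

$$\mathbb E\sum_{k=\max(i,1)}^{i+L}\big[s_k(\tilde v_{i,k}-v_{i,k})+dx_{i,k}(\tilde x_{i,k}-x_{i,k})\big]\ge0.\tag{5}$$

*Proof.* See Appendix A.1.

**Lemma 3.2.** *Let $x,\tilde x$ be schedules with the same initial state and the same arrivals up to slot $N$. Suppose that in each of them all requests $i\le N$ obey the index rule. If $T\ge1$, $n\ge0$ and $T+(n+1)L\le N$, then*

$$D_T:=\sum_{i\le T}\sum_k\mathbb E(x_{i,k}-\tilde x_{i,k})^2\le\frac{L^3\psi^2}{d}\Big(1+\frac dL\Big)^{-n}.$$

*Proof.* See Appendix A.2.

**Theorem 3.1.** *Let $L\ge1$ and $d>0$.*

*(a) The maps $\pi_N$ converge uniformly to a continuous policy $\pi^*$. At every state, $\|\pi_N-\pi^*\|^2\le\frac{L^3\psi^2}{d}(1+d/L)^{-n}$ whenever $n\ge0$ and $N>(n+1)L$.*

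*(b) From every initial state, $\pi^*$ generates the almost surely unique schedule in which all requests obey the index rule.*

*(c) The policy $\pi^*$ attains $J^*$.*

*Proof.* See Appendix A.3.

Thus a request is cut down until its marginal waiting cost is at most the best expected fall in marginal service cost per slot of delay. The index depends on the request only through its deadline, and a later deadline never gives a smaller index. For two slots, the fixed point can be solved explicitly when request sizes are not too spread out.

**Corollary 3.1.** *Let $L=1$ and suppose nonzero demands lie in $[\psi_0,\psi]$. Put*

$$a_\infty=\frac{d+\sqrt{d^2+4(1+d-p)}}2,\qquad b_\infty=\frac{2a_\infty\mu}{1+a_\infty-p}.$$

*If $\psi_0\ge\max\{b_\infty/2,\ (\psi-b_\infty/2)/a_\infty\}$, then for pending service $x\in[0,\psi]$ and new demand $w\in[\psi_0,\psi]$,*

$$\pi^*(x,w)=\frac{x+w-b_\infty/2}{1+a_\infty}.$$

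*The condition always holds when $\psi_0=\psi$, which gives [1, Theorem 3.1].*

*Proof.* See Appendix A.4.

## 4. Optimal Scheduling for Long Deadlines

The system now starts empty. Constants $C_0$ and $\epsilon_0$ depend only on the demand distribution. Positive constants $c,C$ may also depend on a parameter $\epsilon\in(0,\epsilon_0]$. The values of $C_0,c,C$ may change from line to line.

### 4.1 The two cost terms

The function $m(y)=\mathbb E\min(w_1,y)$ is concave and increases strictly from $0$ to $\mu$ on $[0,\psi]$. It satisfies

$$\mu y/\psi\le m(y)\le py,\qquad m(y)\sim py\quad(y\to0).\tag{6}$$

Let $\ell$ be its inverse, and define

$$V(z)=\mathbb E\big[\min(w_1,\ell(z))^2\big]=2\int_0^z\ell(t)\,dt,\qquad U(q)=dL\,V(q/L).$$

Informally, $U(q)$ is the waiting cost of a backlog $q$ spread as evenly as possible over the last $L$ requests. For $0<M\le\mu L$, let

$$\Lambda_M=\min\Big\{\int_0^M(\sigma^4f'^2+Uf^2):\ f\in H_0^1(0,M),\ \int_0^M f^2=1\Big\}.\tag{7}$$

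The optimal cost will be expressed through

$$\Lambda=\Lambda(L,d):=\Lambda_{\mu L}\qquad\text{and}\qquad\Gamma(y):=\sigma^2\int_{\min(y,\psi)}^\psi\frac{dt}{m(t)}.$$

From now on we set

$$M=\min\{(1-\epsilon)\mu L,\ \epsilon^{-1}(L/d)^{1/4}\}.\tag{8}$$

**Lemma 4.1.** *(a) We have $\Lambda=\lambda(dL^3)/L^2$, where $\lambda$ is continuous and increasing, $\lambda(0)=\pi^2\sigma^4/\mu^2$, and $\lambda(\delta)\sim3\sigma^2\sqrt{\delta/p}$ as $\delta\to\infty$. Moreover,*

$$3\sigma^2\sqrt{d/(pL)}\le\Lambda\le C_0\big(L^{-2}+\sqrt{d/L}\big).$$

*(b) For $\epsilon\le\epsilon_0$, we have $\Lambda_M\le(1+C_0\epsilon)\Lambda$.*

*Proof.* See Appendix A.5.

### 4.2 Bounds for arbitrary schedules

For a level $y_0>0$, write $x^2=H(x)+((x-y_0)^+)^2$. The function $H$ is convex, equals $x^2$ on $[0,y_0]$ and is affine beyond $y_0$. Accordingly $W_k=W_k^{\rm low}+W_k^{\rm high}$, where $W_k^{\rm low}=\sum_iH(x_{i,k})$. The next two lemmas bound these parts separately, so their bounds can be added.

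**Lemma 4.2.** *For every deadline, schedule and level $y_0>0$,*

$$\langle W^{\rm high}\rangle\ge\Gamma(\max\{y_0,\sqrt e\})-C_0.$$

*Proof.* See Appendix A.6.

**Lemma 4.3.** *Along any sequence of systems, schedules and levels with $L\to\infty$, $d\to0$ and $y_0(dL^3)^{1/4}\to\infty$,*

$$e+d\langle W^{\rm low}\rangle\ge(1-o(1))\Lambda.$$

*Proof.* See Appendix A.7.

### 4.3 The split policy

Let $F$ be the positive eigenfunction for (7), scaled so that $F'(0)=1$. Thus $-\sigma^4F''+UF=\Lambda_MF$. Put $\theta=-\sigma^2F'/F$, and fix a large constant $K$. In slot $k$, the *split policy* does the following.

1. **Choose the total service.** Start from $\mu+\theta(q_{k-1}+K)$. Let $\hat s_k$ be the nearest value for which $\hat q_k=q_{k-1}+w_k-\hat s_k$ lies in $[0,M-2K]$.
2. **Split the new request.** Put $\ell_k=\ell\big((q_{k-1}+\epsilon^3M)/L\big)$. The *base* of the request is $b_k=\min(w_k,\ell_k)$, and its *top* is $w_k-b_k$.
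3. **Allocate $\hat s_k$.** Serve the remaining tops first, by cutting the largest ones down to a common height. If all tops are finished, use the rest on the bases, oldest first.
4. **Meet the deadline.** In addition, serve whatever remains of request $k-L$. Call this amount $r_k$.

The bases form a thin reserve of work that keeps the service nearly constant. The tops are the expensive part of the backlog and are removed quickly.

**Lemma 4.4.** *Fix $\epsilon\le\epsilon_0$ and then a sufficiently large $K$. As $L\to\infty$ and $dL\to0$, the split policy is eventually well defined and satisfies*

*(a) $\sup_k\mathbb Er_k^2=o(M^{-2})$;*

*(b) $e+\langle U(q)\rangle\le\Lambda_M+o(M^{-2})$;*

*(c) $d\langle W\rangle\le\langle U(q)\rangle+C_0\epsilon\Lambda+d\,\Gamma(\sqrt d)+Cd$.*

*Proof.* See Appendix A.8.

### 4.4 Optimal cost

**Theorem 4.1.** *For each $\epsilon\in(0,\epsilon_0]$ there are positive constants $K,\kappa,C,L_0,d_0$, depending only on $\epsilon$ and the demand distribution, with the following property. Let $L\ge L_0$ and $0<d\le d_0$. Let $J^{\rm split}$ be the cost of the split policy run with $\min\{L,\lfloor\kappa/d\rfloor\}$ in place of $L$. Then*

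$$(1-\epsilon)\Lambda+d\,\Gamma(\sqrt d)-Cd\ \le\ J^*-\mu^2\ \le\ J^{\rm split}-\mu^2\ \le\ (1+C_0\epsilon)\Lambda+d\,\Gamma(\sqrt d)+Cd.\tag{9}$$

*Consequently, as $L\to\infty$ and $d\to0$ at arbitrary relative rates,*

$$J^*(L,d)-\mu^2\ \sim\ \frac{\lambda(dL^3)}{L^2}+\frac{\sigma^2}{2p}\,d\log\frac1d.\tag{10}$$

*Proof.* See Appendix A.9.

## 5. Evaluation for Bernoulli Arrivals

For the arrivals of [1], we have $\mu=p\psi$, $\sigma^2=p(1-p)\psi^2$, $m(y)=py$ and $V(z)=z^2/p$. Formula (10) and Lemma 4.1 give four regimes.

**Table 2: Optimal excess cost as $L\to\infty$ and $d\to0$**

| Regime | $J^*-p^2\psi^2$ is asymptotic to |
|---|---|
| $dL^3\to0$ | $\pi^2(1-p)^2\psi^2/L^2$ |
| $dL^3\to\delta\in(0,\infty)$ | $\lambda(\delta)/L^2$ |
| $dL^3\to\infty$ and $dL\log^2(1/d)\to0$ | $3(1-p)\psi^2\sqrt{pd/L}$ |
| $dL\log^2(1/d)\to\infty$ | $\frac12(1-p)\psi^2\,d\log(1/d)$ |

So the deadline stops mattering, to leading order, once it is much larger than $1/(d\log^2(1/d))$. Uniformly over $L\ge1/d$, (9) gives the finer estimate

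$$J^*=p^2\psi^2+\tfrac12(1-p)\psi^2\,d\log(1/d)+O(d)\qquad(d\to0).$$

We can compare this with policies that serve every request in fixed proportions, such as the constant-rate policy of [5]. Let $x_{i,i+j}=c_jw_i$, with $c_{-1}=1$ and $c_L=0$. The excess cost is at least $\sigma^2S$, where

$$S=\sum_{j=0}^L\big[(c_{j-1}-c_j)^2+dc_j^2\big].$$

Cauchy–Schwarz gives $S\ge1/(L+1)$. Also

$$1=\sum_{j=0}^L\big[(c_{j-1}-c_j)^2+2c_j(c_{j-1}-c_j)\big]\le(1+d^{-1/2})S.$$

The excess cost of such a policy is therefore at least of order $1/L+\sqrt d$. Its ratio to the optimal excess tends to infinity in all four regimes.

## 6. Conclusion

For bounded i.i.d. demands, we extended the optimal scheduling theorem of [1] from two slots to any common deadline (Theorem 3.1). For long deadlines and small waiting cost coefficients, we found the sharp optimal cost and an explicit near-optimal policy (Theorem 4.1).

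For fixed $L\ge2$ our characterization is a fixed point rather than a closed form, and computing $\pi_N$ involves a state of dimension $L+1$. We have not estimated the thresholds $L_0$ and $d_0$. The game among selfish agents studied in [1] is not treated here.

## Appendix

We write $\xi_k=w_k-\mu$ and $\vartheta_k=s_k-\mu$. For $y\in[0,\psi]$, we put $\zeta_k=\zeta_k(y)=(w_k-y)^+-\mu$. Since $|\zeta_k-\xi_k|\le y$,

$$|\zeta_k|\le\psi,\qquad\mathbb E\zeta_k=-m(y),\qquad|\mathbb E\zeta_k^2-\sigma^2|\le2\psi y.\tag{11}$$

### A.1 Proof of Lemma 3.1

Hold the process $s$ fixed. Put $j=\max(i,1)$ and $a=x_{i,j-1}$. Condition (5) says exactly that $x_{i,\cdot}$ minimizes the strictly convex functional

$$G(\tilde x)=\mathbb E\sum_{k=j}^{i+L}\big[2s_k\tilde v_{i,k}+d\tilde x_{i,k}^2\big]$$

over the convex set of feasible choices. There is at most one minimizer, so it suffices to show that recursion (4) produces one.

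For $y>0$, let $\tau_y=\min\{k\ge j:\tilde x_{i,k}\le y\}$. This is a stopping time, and $\tau_y\le i+L$. We have

$$\tilde v_{i,k}=\int_0^a\mathbf 1\{\tau_y=k\}\,dy,\qquad\tilde x_{i,k}^2=\int_0^a2y\,\mathbf 1\{\tau_y>k\}\,dy.$$

Therefore

$$G(\tilde x)=2\int_0^\psi\mathbb E\Big[\mathbf 1\{y<a\}\big(s_{\tau_y}+yd(\tau_y-j)\big)\Big]\,dy.$$

The event $\{y<a\}$ is known in slot $j$. By finite-horizon optimal stopping, the integrand is minimized by stopping at the first $k<i+L$ with

$$s_k\le\operatorname*{ess\,inf}_{k<\tau\le i+L}\mathbb E_k[s_\tau+yd(\tau-k)],$$

or at $i+L$ if there is no such $k$. The displayed condition is equivalent to $\gamma_{i,k}\le y$. The solution $\min\{a,\gamma_{i,j},\dots,\gamma_{i,k}\}$ of (4) has exactly these stopping times for every $y<a$. It therefore minimizes $G$. ∎

### A.2 Proof of Lemma 3.2

Suppose $T+L\le N$. Write $s_k-\tilde s_k=\alpha_k+\beta_k$, where $\alpha_k$ comes from requests $i\le T$ and $\beta_k$ from later ones. Then $\alpha_k=0$ for $k>T+L$, and $\beta_k=0$ for $k\le T$.

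Apply (5) to each schedule, with the other as the alternative, and add over $i\le T$. This gives

$$dD_T\le-\sum_k\mathbb E[(\alpha_k+\beta_k)\alpha_k]\le\frac14\sum_{k=T+1}^{T+L}\mathbb E\beta_k^2.$$

In this range $\beta_k=u_{k-1}-u_k$, where $u_k=\sum_{i=T+1}^k(x_{i,k}-\tilde x_{i,k})$ and $u_T=0$. Hence $\sum\beta_k^2\le4\sum u_k^2$, and Cauchy–Schwarz yields

$$dD_T\le L(D_{T+L}-D_T).$$

It follows that $D_T\le(1+d/L)^{-1}D_{T+L}$. Since $D_{T+L}-D_T\le L^2\psi^2$, it also follows that $D_T\le L^3\psi^2/d$. Use the first bound $n$ times and then the second at $T+nL$. ∎

### A.3 Proof of Theorem 3.1

(a) In the $N$-stage problem, the derivative of the total cost in the direction $\tilde x_{i,\cdot}-x_{i,\cdot}$ is twice the left side of (5). By Lemma 3.1, all requests obey the index rule in the optimal schedule. Fix the state in slot 1 and apply Lemma 3.2, with $T=1$, to the optimal $N$-stage and $N'$-stage schedules, where $N'\ge N$. This shows that $(\pi_N)$ is uniformly Cauchy, with the stated bound.

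(b) By (a) and induction on the slot, the optimal $N$-stage schedules converge pointwise to the schedule generated by $\pi^*$. Inequality (5) passes to the limit by bounded convergence, so all requests obey the index rule. Uniqueness follows from Lemma 3.2 on letting $n\to\infty$.

(c) Let $\tilde x$ be any other schedule with the same initial state. By convexity, its expected cost over slots $1,\dots,T$ exceeds that of $\pi^*$ by at least

$$2\sum_{k\le T}\sum_i\mathbb E\big[s_k(\tilde v_{i,k}-v_{i,k})+dx_{i,k}(\tilde x_{i,k}-x_{i,k})\big].$$

By (5), each request $i\le T-L$ contributes a nonnegative amount. The other $L$ requests contribute an amount bounded independently of $T$. Divide by $T$ and take upper limits. ∎

### A.4 Proof of Corollary 3.1

Write $a=a_\infty$ and $b=b_\infty$. Then $a(a-d)=1+d-p$ and $(1+a)(a-d)=1+a-p$. The hypothesis ensures that $u=(x+w-b/2)/(1+a)$ lies in $[0,w]$. Under the proposed policy, a slot with an arrival has $s_k=au+b/2$ and

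$$\mathbb E_ks_{k+1}=u+\mu-\frac{pu+\mu-pb/2}{1+a}=(a-d)u+\frac b2.$$

Thus $\gamma_{k,k}=u$, and (4) holds. In a slot without an arrival, both sides of (4) vanish. Theorem 3.1(b) now identifies the policy as $\pi^*$.

If $\psi_0=\psi$, then $\mu=p\psi$ and $(\psi-b/2)/a=\psi(1-p)/(1+d-p)\in[0,\psi]$. So the hypothesis holds. ∎

### A.5 Proof of Lemma 4.1

(a) Substituting $q=Lz$ shows that $\lambda(\delta)$ is the lowest Dirichlet eigenvalue of $f\mapsto-\sigma^4f''+\delta Vf$ on $[0,\mu]$. This gives $\lambda(0)$ and monotonicity. Continuity follows from $0\le V\le\psi^2$.

By (6), $V(z)\ge z^2/p$, and $V(z)\sim z^2/p$ as $z\to0$. We use the standard value for the first odd state of the harmonic oscillator:

$$\inf\Big\{\int_0^\infty\big(\sigma^4f'^2+z^2f^2/p\big):\ f\in H_0^1(0,\infty),\ \|f\|_2=1\Big\}=\frac{3\sigma^2}{\sqrt p}.\tag{12}$$

After scaling, this gives $\lambda(\delta)\ge3\sigma^2\sqrt{\delta/p}$. The test functions $\delta^{1/8}f(\delta^{1/4}z)$, with $f\in C_c^\infty(0,\infty)$, give the matching asymptotic upper bound. In particular $\lambda(\delta)\le C_0(1+\sqrt\delta)$.

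(b) Let $f$ be the normalized minimizer for $\Lambda$. If $M=(1-\epsilon)\mu L$, test with $f(q/(1-\epsilon))$. Since $U$ is increasing, this gives $\Lambda_M\le(1-\epsilon)^{-2}\Lambda$.

Otherwise $B:=(L/d)^{1/4}=\epsilon M\le\mu L$, and (a) gives $3\sigma^2B^{-2}\le\Lambda\le C_0B^{-2}$. Since $U(q)\ge q^2/B^4$, we have $\|qf\|_2\le C_0B$. For $\chi=(1-q/M)^+$, it follows that $\|\chi f\|_2\ge1-C_0\epsilon\ge\frac12$. Integration by parts gives

$$\int\big(\sigma^4((\chi f)')^2+U\chi^2f^2\big)=\Lambda\|\chi f\|_2^2+\sigma^4\|\chi'f\|_2^2.$$

Hence $\Lambda_M\le\Lambda+4\sigma^4\epsilon^2B^{-2}\le(1+C_0\epsilon)\Lambda$. ∎

### A.6 Proof of Lemma 4.2

Put $\eta=\max\{y_0,\sqrt e\}$. We may assume $\eta<\psi$. Let $Q_k(y)=\sum_i(x_{i,k}-y)^+$, so that $W_k^{\rm high}\ge2\int_\eta^\psi Q_k(y)\,dy$. Averaging commutes with this integral because $Q_k$ is $L$-Lipschitz in $y$.

Fix $y\in[\eta,\psi]$. Service $s_k$ lowers $Q$ by at most $s_k$, so

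$$Q_k\ge(Q_{k-1}+\zeta_k-\vartheta_k)^+.$$

Let $I_k$ be the negative part of the bracket. Averaging $Q_k\ge Q_{k-1}+\zeta_k-\vartheta_k+I_k$ gives $\langle I\rangle\le m(y)$. Also $I_k\le\mu+|\vartheta_k|$, so $I_k^2\le2\mu I_k+\vartheta_k^2$. Therefore $\langle I^2\rangle\le2\mu m(y)+e$.

Let $A=(y\eta)^{-1/2}$ and $\chi(x)=A^2\log\cosh(x/A)$. This function is $A$-Lipschitz, with $\chi(x)\le x^2/2$ and $|\chi'''|\le2/A$. For $x\ge0$, it satisfies $0\le\chi'(x)\le x$ and $\chi''(x)\ge1-x/A$. Hence

$$\chi(Q_k)\ge\chi(Q_{k-1}+\zeta_k)-A|\vartheta_k|-I_k^2/2.$$

Expand the first term on the right about $Q_{k-1}$, which is independent of $\zeta_k$, and average. We obtain

$$\Big(m(y)+\frac{\psi^2}A\Big)\langle Q\rangle\ge\frac{\mathbb E\zeta_1^2}2-\frac{\psi^3}A-A\sqrt e-\mu m(y)-\frac e2.$$

Here $1/A=y\sqrt{\eta/y}\le y$, $A\sqrt e\le\sqrt{\eta/y}$ and $e\le y^2$. With (6) and (11), this gives

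$$2m(y)\langle Q(y)\rangle\ge\sigma^2-C_0\big(y+\sqrt{\eta/y}\big).$$

Divide by $m(y)$ and integrate over $[\eta,\psi]$. By (6), the error term integrates to at most $C_0$. ∎

### A.7 Proof of Lemma 4.3

It suffices to consider subsequences along which $(e+d\langle W^{\rm low}\rangle)/\Lambda$ is bounded and $dL^3\to\delta\in[0,\infty]$. Put $B=L$ if $\delta<\infty$, and $B=(L/d)^{1/4}$ otherwise. Then $B\to\infty$, and $B^2\Lambda$ tends to $\lambda(\delta)$ or $3\sigma^2/\sqrt p$, respectively. We may assume $B^2e\to e_*<\infty$.

Let $Z_k=q_k/B$ and $P_k=B^2dW_k^{\rm low}$. The *averaged law* of $Z$ is the probability measure $g\mapsto\langle g(Z)\rangle$.

*Waiting cost when $\delta<\infty$.* We have $Z_k\le L^{-1}\sum_{i=k-L+1}^kw_i$. By the law of large numbers, the averaged laws have a subsequential limit $\nu$ supported on $[0,\mu]$.

In this case $y_0\to\infty$, so eventually $W^{\rm low}=W$. For $0\le x\le w$ and $y\in[0,\psi]$, we have $(x-y)^2\ge(\min(w,y)-y)^2$. Summing over requests gives

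$$\frac{W_k}L\ge2yZ_k-\frac1L\sum_{i=k-L+1}^k\big[2y\min(w_i,y)-\min(w_i,y)^2\big].$$

Up to an error that vanishes in mean, the right side is $V(m(y))+2y(Z_k-m(y))$. This is the tangent to the convex function $V$ at $m(y)$. Take the maximum of finitely many tangents, pass to the limit, and enlarge the finite set. We get $\liminf\langle P\rangle\ge\delta\int V\,d\nu$.

*Waiting cost when $\delta=\infty$.* Fix $t\ge0$. Eventually $y=tB/L\le y_0$, and then $H(x)\ge2yx-y^2$ for all $x\ge0$. Let $N_k$ count the nonzero demands in the last $L$ slots. Summing over them gives

$$P_k\ge2tZ_k-t^2N_k/L.$$

With $t=1$, this shows that $\langle Z\rangle$ is bounded. So the averaged laws have a subsequential limit $\nu$ on $[0,\infty)$. We have $N_k/L\to p$ in mean and $\sup_t(2tz-pt^2)=z^2/p$. The preceding argument now gives $\liminf\langle P\rangle\ge\int(z^2/p)\,d\nu$.

*Service cost.* Let $\varphi\in C_c^\infty(\mathbb R)$ and $G'=\varphi$. Expanding first in $\vartheta_k$ and then in the bounded variable $\xi_k$ gives

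$$B^2[G(Z_k)-G(Z_{k-1})]=B\varphi(Z_{k-1})(\xi_k-\vartheta_k)+\tfrac12\varphi'(Z_{k-1})\xi_k^2+O\big(B^{-1}+|\vartheta_k|+\vartheta_k^2\big).$$

Average this identity. Since $\xi_k$ is independent of $Z_{k-1}$ and $e\to0$, Cauchy–Schwarz gives in the limit

$$\Big(\int\varphi'\,d\nu\Big)^2\le\frac{4e_*}{\sigma^4}\int\varphi^2\,d\nu.$$

By approximation, this holds for all $\varphi\in C_c^1$.

We use [15, Chapter 4, Theorem 4.2]. It states that if the supremum of $(\int\varphi'd\nu)^2/\int\varphi^2d\nu$ over $\varphi\in C_c^1$ is finite, then $\nu$ has an absolutely continuous density $g$, and the supremum equals $\int g'^2/g$.

Hence $f=\sqrt g$ lies in $H^1(\mathbb R)$ and satisfies $\sigma^4\int f'^2\le e_*$. It vanishes outside $[0,\mu]$ in the first case and outside $[0,\infty)$ in the second. It is therefore admissible in the variational formula for $\lambda(\delta)$ or in (12), respectively. Thus $e_*+\liminf\langle P\rangle\ge\lim B^2\Lambda$. ∎

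### A.8 Proof of Lemma 4.4

By (8), $M\le\mu L$ and $M^2/L\to\infty$. Until $K$ is fixed in part (b), the constants $c,C$ do not depend on it.

**The eigenfunction.** By (6) and (8), $0\le U\le CM^{-2}$ and $0\le U'\le CM^{-3}$ on $[0,M]$. Hence $\pi^2\sigma^4M^{-2}\le\Lambda_M\le CM^{-2}$ and $|F''|\le CF/M^2$.

The function $\mathcal E=F'^2+F^2/M^2$ satisfies $\mathcal E(0)=1$ and $|\mathcal E'|\le C\mathcal E/M$. So $c\le\mathcal E\le C$. In particular $|F'|\le C$ and $|F'''|\le CM^{-2}$. Also, for some $c_1>0$, we have $|F'|\ge c_1$ wherever $F<c_1M$.

Thus $F$ is strictly monotone on each component of $\{F<c_1M\}$, so each component contains an endpoint of $[0,M]$. The two components have length at least $cM$. On the left one $F'\ge c_1$, and on the right one $F'\le-c_1$. With $\rho(z)=1/\min(z,M-z)$, we conclude that

$$c\le F\rho\le C,\qquad|\theta|\le C\rho,\qquad\theta(z)\ge-C/z,\qquad\rho^2\le C(\theta^2+M^{-2}).\tag{13}$$

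**The dynamics.** Take $K\ge6\psi$ so large that $|\theta|\le\mu$ on $[K,M-K]$. Then $0\le\hat s_k\le q_{k-1}+w_k$. Also $(1+\epsilon^3)M<\mu L$. So the policy is well defined once $M\ge2K$.

Put $z_k=q_k+K\in[K,M-K]$, $\theta_k=\theta(z_{k-1})$ and $\rho_k=\rho(z_{k-1})$. Let $a_k=\hat s_k-\mu-\theta_k$ be the adjustment in step 1. Then $|a_k|\le2\psi$ and

$$z_k=z_{k-1}+\xi_k-\theta_k-a_k-r_k.\tag{14}$$

A negative $a_k$ occurs only if $\hat q_k=0$. By (6), the splitting levels satisfy

$$\ell_-:=\epsilon^3M/L\ \le\ \ell_k\ \le\ \ell_+:=2\psi M/(\mu L).$$

**Part (a).** Let $k>L$ and $i=k-L$, and suppose $r_k>0$. Request $i$ is still unfinished, so no base of a later request has been served. Hence

$$\hat q_k\ge\sum_{j=i+1}^kb_j.\tag{15}$$

We first bound the size of $r_k$. Let $t$ be the top of request $i$ left after step 3 of slot $k$. No top has been cut to a height below $t$ since slot $i$. So each later request $j$ retains at least $\min(w_j,t)\ge tw_j/\psi$, and $M\ge(t/\psi)\sum_{j=i+1}^kw_j$. By Hoeffding's inequality, this sum is at least $\mu L/2$ outside an event of probability at most $\exp(-cL)$. Outside that event, $r_k\le t+\ell_+\le CM/L$.

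We next bound $\mathbb P(r_k>0)$. Put $\beta=\epsilon^3M/8$, which eventually exceeds $2\psi$, and let $S=\max_{i\le n\le k}\sum_{j=n+1}^k\xi_j$. In every slot $n$, we have $q_n\le\hat q_n\le q_{n-1}+\psi$. If $q_{n-1}>\beta$, then $a_n\ge0$, and (13) gives $\hat q_n\le q_{n-1}+\xi_n+C/M$.

Fix $j\in\{i+1,\dots,k\}$. Sum these bounds from the last slot $n\in\{j,\dots,k\}$ with $q_{n-1}\le\beta$, or from slot $j$ if there is none. This gives

$$\hat q_k\le q_{j-1}+\beta+\psi+S+CL/M.$$

Eventually $\psi+CL/M\le\beta$. So on $\{S\le\beta\}$ we have $q_{j-1}\ge\hat q_k-3\beta$ for all these $j$. Since $\mathbb E_{j-1}b_j=(q_{j-1}+8\beta)/L$, inequality (15) then forces

$$\sum_{j=i+1}^k(\mathbb E_{j-1}b_j-b_j)\ge5\beta.$$

Apply Azuma's inequality to this sum and Hoeffding's maximal inequality to $S$. We get $\mathbb P(r_k>0)\le2\exp(-cM^2/L)$. Therefore, uniformly in $k$,

$$M^2\,\mathbb Er_k^2\le C(M^2/L)^2\exp(-cM^2/L)+CL^2\exp(-cL)\to0.$$

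**Part (b).** Let $h=-2\sigma^2\log F$ and $\phi=F^{-1/2}$. The bounds on $F$ give $|h^{(n)}|\le C\rho^n$ and $|\phi^{(n)}|\le C\rho^{n+1/2}$ for $n=1,2,3$. Put $\mathcal Ag=\frac{\sigma^2}2g''-\theta g'$. The eigenvalue equation gives

$$\mathcal Ah=\Lambda_M-U-\theta^2.$$

Using $\mathcal E\ge c$ and then Young's inequality, we also get

$$\mathcal A\phi=-\frac{\sigma^2}8F^{-5/2}F'^2-\frac{\sigma^2}4F^{-3/2}F''\le-cF^{-5/2}+CM^{-2}F^{-1/2}\le-c\rho^{5/2}+CM^{-5/2}.$$

View (14) as three successive moves. All points involved lie within $3\psi$ of $z_{k-1}$, so $\rho\le2\rho_k$ at each of them.

- The move $\xi_k-\theta_k$ changes $h$ in conditional mean by $\mathcal Ah(z_{k-1})+O(\rho_k^3)$. It changes $\phi$ by $\mathcal A\phi(z_{k-1})+O(\rho_k^{7/2})$.
- The move $-a_k$ returns the point to $K$ or $M-K$ from outside the interval. There $|F'|\ge c_1$ and $F\le CK$. So it does not increase $h$, and it lowers $\phi$ by at least $cK^{-3/2}|a_k|$.
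- The move $-r_k$ raises $h$ by at most $C\rho_kr_k$. It raises $\phi$ by at most $C\rho_k^{3/2}r_k\le C(\rho_k^3+r_k^2)$.

Since $\rho_k\le1/K$, we can now fix $K$ so that, in the drift of $\phi$, the terms in $\rho_k^3$ and $\rho_k^{7/2}$ are at most half of $c\rho_k^{5/2}$. Averaging the increments of $\phi$ and using (a) gives

$$\langle\rho_k^{5/2}\rangle+\langle|a_k|\rangle\le C\big(M^{-5/2}+\langle r^2\rangle\big)=o(M^{-2}).$$

Averaging the increments of $h$ then gives

$$\langle\theta_k^2+U(z_{k-1})\rangle\le\Lambda_M+o(M^{-2})+o(M^{-1})\langle\rho_k^2\rangle^{1/2}.$$

Combining this with the last bound in (13), we obtain in turn

$$\langle\rho_k^2\rangle\le CM^{-2},\qquad\langle\theta_k^2+U(z_{k-1})\rangle\le\Lambda_M+o(M^{-2}).\tag{16}$$

Finally, $s_k-\mu=\theta_k+a_k+r_k$ with $\langle(a_k+r_k)^2\rangle=o(M^{-2})$, and $U(q_k)\le U(z_k)$. Cauchy–Schwarz now proves (b).

**Part (c).** Let $t_{i,k}$ be the top of request $i$ left after slot $k$. Then

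$$W_k\le\sum_{i=k-L+1}^k\big(b_i^2+2\ell_+t_{i,k}+t_{i,k}^2\big).\tag{17}$$

By the definition of $V$, the bases contribute to $d\langle W\rangle$ at most

$$dL\langle b^2\rangle=\langle U(q+\epsilon^3M)\rangle\le\langle U(q)\rangle+C_0\epsilon^3dM^2/L\le\langle U(q)\rangle+C_0\epsilon\Lambda.$$

Here we used $U'(q)\le C_0dq/L$, then (8) and Lemma 4.1(a).

For the tops, fix $y\in[\ell_-,\psi]$ and put $R_k=R_k(y)=\sum_i(t_{i,k}-y+\ell_-)^+$. The new request adds at most $(w_k-y)^+$ to this sum. Step 3 spends all its service on the sum as long as it is positive. If $a_k<0$, then $R_k=0$. So in every case

$$R_k\le(R_{k-1}+\zeta_k-\theta_k)^+.$$

Square and average. Using (11), (13), (16) and the eventual bound $1/M\le\ell_-\le y$, we get

$$2m(y)\langle R\rangle\le\sigma^2+Cy+C\langle R_{k-1}/z_{k-1}\rangle.$$

Since $R_{k-1}\le z_{k-1}$, every $A>0$ satisfies $R_{k-1}/z_{k-1}\le R_{k-1}/A+A^2\rho_k^2$. Choose $A=(M^2/y)^{1/3}$ and put $\eta=(My)^{-2/3}$. Then $1/A=y\eta$, and $A^2\langle\rho_k^2\rangle\le C\eta$ by (16).

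We have $\eta\to0$ uniformly in $y$, because $M\ell_-\to\infty$. By (6), the term $Cy\eta\langle R\rangle$ can therefore be absorbed on the left. This gives

$$2m(y)\langle R(y)\rangle\le\sigma^2+C\big(y+(My)^{-2/3}\big).$$

Every top is at most $\psi-\ell_-$. Hence $\sum_it_{i,k}=R_k(\ell_-)$ and $\sum_it_{i,k}^2=2\int_{\ell_-}^\psi R_k(y)\,dy$. It follows that

$$2\ell_+\Big\langle\sum_it_{i,k}\Big\rangle\le C,\qquad\Big\langle\sum_it_{i,k}^2\Big\rangle\le\Gamma(\ell_-)+C.$$

Finally, $\ell_-^2/d=\epsilon^6(M^2/L)/(dL)\to\infty$, so eventually $\Gamma(\ell_-)\le\Gamma(\sqrt d)$. Substituting in (17) proves (c). ∎

### A.9 Proof of Theorem 4.1

*Upper bound.* Add parts (b) and (c) of Lemma 4.4, and use $M^{-2}\le C_0\Lambda_M$ and Lemma 4.1(b). This gives an integer $L_0$ and a number $\kappa>0$ such that the upper bound in (9) holds whenever $L\ge L_0$ and $dL\le\kappa$.

Take $d_0\le\kappa/L_0$. If $dL>\kappa$ and $d\le d_0$, then $L'=\lfloor\kappa/d\rfloor$ lies in $[L_0,L]$. The policy for $L'$ is feasible for $L$ and has the same cost. Lemma 4.1(a) gives $\Lambda(L',d)\le Cd$. So the bound for $L'$ implies the bound for $L$.

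*Lower bound.* By (6), $\Gamma(y)-\Gamma(y')\le C_0\log(y'/y)$ for $0<y\le y'$. Also $C_0d\log^+(e/d)\le\epsilon e/2+Cd$. Hence Lemma 4.2 gives, for every schedule and every $y_0\ge\sqrt d$,

$$J-\mu^2\ge\Big(1-\frac\epsilon2\Big)\big(e+d\langle W^{\rm low}\rangle\big)+d\,\Gamma(\sqrt d)-C_0d\log\frac{y_0}{\sqrt d}-Cd.\tag{18}$$

Suppose that no constants make the lower bound in (9) true. Then there is a sequence of systems with $L\to\infty$ and $d\to0$ whose $n$th member satisfies

$$J^*-\mu^2<(1-\epsilon)\Lambda+d\,\Gamma(\sqrt d)-nd.\tag{19}$$

Apply (18) to the optimal schedules with $y_0=\sqrt d$. Together with (19), it shows that $\Lambda/d\to\infty$. By the upper bound in Lemma 4.1(a), $\omega:=(dL)^{-1/2}\to\infty$.

Now apply (18) with $y_0=\omega^2\sqrt d$. Then $y_0(dL^3)^{1/4}=\omega^{1/2}\to\infty$, so Lemma 4.3 applies. Moreover $\Lambda\ge3\sigma^2d\omega$, so the last two terms of (18) are $o(\Lambda)$. Thus

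$$J^*-\mu^2\ge\big(1-\epsilon/2-o(1)\big)\Lambda+d\,\Gamma(\sqrt d),$$

which contradicts (19). Enlarging $C$ and $L_0$ and reducing $d_0$ as needed proves (9).

By (6), $\Gamma(\sqrt d)\sim\frac{\sigma^2}{2p}\log\frac1d$ as $d\to0$. So the terms $Cd$ in (9) are negligible. Since $\epsilon$ can be taken arbitrarily small, (10) follows. ∎
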